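# Greedy acquisition of information on the best arm: a sharp factor-K loss for Info-id and an optimal replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infomax strategies choose each action so as to reduce uncertainty as much as possible in one step. For two-armed bandits, Reddy, Celani and Vergassola found that greedily reducing the logarithm of the entropy of the best arm's identity (Info-id) makes that entropy decay at the fastest possible exponential rate. Here, we consider $K$ Bernoulli arms with uniform priors, success probabilities in $(0,1)$ and a unique best arm. We prove that Info-id misses the optimal rate on an open set of bandits for every $K\ge3$, and that its worst-case loss is a factor $(1+o(1))K$. A loss of order $K$ persists when the logarithm is replaced by any fixed increasing function whose relative risk aversion lies between two positive constants. The loss disappears if the entropy itself is changed: greedy reduction of an explicit "stretched" entropy attains the optimal rate on all these bandits, for every $K$.

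## Introduction

An observer who can choose among experiments needs a way to rank them. A classical proposal is to take the one with the largest expected reduction of entropy [1], or of another concave measure of uncertainty [2]. The rule looks only one step ahead, which has made it attractive for olfactory searches [3] and global optimization [4]. Whether a succession of such steps gathers information at the best long-run rate is a separate question.

Multi-armed bandits allow an exact answer. Reddy, Celani and Vergassola [5] introduced Info-id, which greedily reduces the logarithm of the entropy of the identity of the best arm. Their asymptotic calculation for two arms shows that Info-id reaches the optimal rate of decay, and they argue that the logarithm is needed for this. They regard the extension to more arms as routine.

The optimal rate for $K$ arms is now well understood. It goes back to Chernoff [6] and was established for posterior probabilities by Russo [7], see also [8]. The corresponding proportions of plays can be reached by tracking the solution of an optimization problem [9], by gradient methods [10], or by tuned or adaptive top-two rules [7, 11]. For Gaussian rewards, look-ahead rules built on pairwise comparisons reach them too [12, 13], whereas expected improvement does not [14]. Greedy information gain is also known to fail on specially designed families of tests [15]. To our knowledge, these works leave two questions open. How much does Info-id lose on ordinary independent arms? Is there a fixed function of the posterior of the best arm whose exact greedy reduction is optimal?

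Here, we answer both questions for Bernoulli bandits. We first recall the model and its optimal rate, and then present the results. The longer proofs are in the appendices.

## The identification problem in brief

There are $K=k+1\ge2$ Bernoulli arms with success probabilities $1>p_1>p_2\ge\dots\ge p_K>0$ and gaps $\Delta_j=p_1-p_j$. The player knows neither the values nor their order, and uses independent uniform priors. After $n$ plays, arm $i$ has been played $n_i$ times and has sample mean $\hat\pi_i$. We write $\pi$ for a vector drawn from the posterior and $\bar\pi$ for its mean.

Let $b$ be the index of the largest $\pi_i$, and set
$$q_j=\Pr(b=j),\qquad H=-\sum_jq_j\ln q_j,\qquad Q=1-q_1 .$$
A strategy is *greedy for* $\Phi$ if it plays an arm maximizing $\Phi(q)-\langle\Phi(q')\rangle_i$. Primes denote values after the play, and $\langle\cdot\rangle_i$ averages over the outcome of arm $i$ with win probability $\bar\pi_i$. Ties are broken arbitrarily. Info-id is greedy for $\ln H$.

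Performance is measured by the lower and upper limits $\underline\Gamma$ and $\overline\Gamma$ of $-n^{-1}\ln H$ as $n\to\infty$. All statements about them hold almost surely. They carry over to the average log-entropy used in [5], because $n^{-1}\ln H$ is bounded (Appendix A).

Let $D$ be the Kullback–Leibler divergence between Bernoulli distributions. For $j\ge2$ define
$$C_j(\rho)=\min_m\,[D(p_1,m)+\rho D(p_j,m)],\qquad\text{attained at}\quad m_j=\frac{p_1+\rho p_j}{1+\rho}.\tag{1}$$
The function $C_j$ is concave and strictly increasing, with $C_j(0)=0$, and $xC_j(y/x)$ is nondecreasing in both $x$ and $y$. During a game we evaluate $m_j$ at $\rho_j=n_j/n_1$.

If every arm is played infinitely often, then
$$-\ln H=z+o(n),\qquad z=n_1\min_{j\ge2}C_j(\rho_j).\tag{2}$$
Otherwise $H$ stays away from zero. Both facts are proved in Appendix A. They give the known bound [7, 8], valid for every strategy:
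$$\overline\Gamma\le\Gamma^*=\max_x\min_{j\ge2}x_1C_j(x_j/x_1),\tag{3}$$
where $x$ ranges over probability vectors.

## Results

### Info-id with many arms

If $\lambda^A$ is the posterior mean of $\pi$ given an event $A$, Bayes' rule shows that a play of arm $i$ multiplies $\Pr(A)$ by
$$\lambda_i^A/\bar\pi_i\ \ \text{after a win},\qquad(1-\lambda_i^A)/(1-\bar\pi_i)\ \ \text{after a loss}.\tag{4}$$
The expected reduction of $\ln\Pr(A)$ is therefore $D(\bar\pi_i,\lambda_i^A)$.

Let $e_j=\Pr(\pi_j\ge\pi_1)$, and let $\omega_j=e_j/\sum_{l\ge2}e_l$ be the share of the remaining doubt that is due to arm $j$. Appendix B shows that the gain which Info-id assigns to arm $i$ is $g_i+o(1)$, where
$$g_i=D(p_i,\lambda_i),\qquad\lambda_1=\sum_{j\ge2}\omega_jm_j,\qquad\lambda_j=p_j+\omega_j(m_j-p_j).\tag{5}$$
For two arms, equating the gains recovers the decision boundary of [5]. For more arms, (5) is a divergence from a *mixture* of alternatives, as in the extrinsic Jensen–Shannon criterion [16]. When $k$ rivals share the doubt evenly, each is credited with a gain of order $1/k^2$.

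### A loss proportional to the number of arms

This dilution is not peculiar to the logarithm. Call a $C^2$ function $F$ on $(0,\infty)$ *admissible* if $F'>0$ and its relative risk aversion satisfies
$$0<\kappa_-\le-\frac{hF''(h)}{F'(h)}\le\kappa_+<\infty\qquad\text{for all }h.\tag{6}$$
The logarithm has $\kappa_\pm=1$. The powers $h^s/s$ with $s<1$, $s\ne0$, have $\kappa_\pm=1-s$.

**Theorem 1.**

*(i) For every $K\ge3$, there is a nonempty open set of bandits on which Info-id has $\overline\Gamma<\Gamma^*$.*

*(ii) Fix an admissible $F$ and $\varepsilon>0$. For all large $K$, there is a nonempty open set of bandits on which every strategy greedy for $F(H)$ has*
$$\overline\Gamma\le(1+\varepsilon)\,\frac{\kappa_+}{K}\,\Gamma^* .$$
*On this set, playing the arms in rotation gives a rate that is larger by a factor of order at least $K/\ln K$.*

The proof is in Appendix C, and the intuition is as follows. Take $p_1$ close to one and nearly equal inferior arms, each played about $\rho n_1$ times. The gain of the best arm is then of order $\rho$. Whenever chance makes the shares $\omega_j$ nearly equal, the best arm is preferred unless $\rho\lesssim k^{-2}$. Playing it hardly changes the shares, so the strategy keeps playing it. These long stretches push $\rho$ down to order $k^{-2}$, whereas the optimal allocation gives each rival about a fraction $1/k$ of the plays.

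### The loss of Info-id is never larger

**Theorem 2.** *There are numbers $\Lambda_K\le2K+1+34(2+\ln K)$, with $\Lambda_K=(1+o(1))K$ as $K\to\infty$, such that Info-id has $\underline\Gamma\ge\Gamma^*/\Lambda_K$ for every $p\in(0,1)^K$ with a unique best arm.*

The proof is in Appendix D. Theorems 1 and 2 together show that the worst-case loss of Info-id is $(1+o(1))K$, including the leading constant.

### An entropy for which greed is optimal

Define the *stretched entropy*
$$S(q)=\sum_jf(q_j)-f(1),\qquad f(q)=\exp\left(-\sqrt{1+\ln(1/q)}\right),\quad f(0)=0 .$$
With $y=\sqrt{1+\ln(1/q)}$, one finds $q^2f''/f=(1+y-2y^2)/(4y^3)$, which is negative for $q<1$. Thus $S$ is symmetric and strictly concave, and it vanishes exactly when the best arm is known.

**Theorem 3.** *For every $K\ge2$ and every $p\in(0,1)^K$ with a unique best arm, any strategy greedy for $S$ has $\underline\Gamma=\overline\Gamma=\Gamma^*$.*

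The rate here is still that of the Shannon entropy. The strategy needs no tuning, forced exploration or solution of (3). In the proof, $S$ acts as a soft minimum of the log-probabilities, a device familiar from fractional covering algorithms [17].

*Proof.* We use Lemma 1 of Appendix A. Every arm is played infinitely often and $Q\to0$. For $j\ge2$, the quantities $L_j=\ln(1/q_j)$ have eventually bounded increments. Put
$$T=\sum_{j\ge2}f(q_j),\qquad\nu_j=\frac{f(q_j)}T,\qquad N=\frac{T}{2\ln(1/T)},\qquad\Psi=(\ln T)^2 .$$
The derivative of $f(q_j)$ with respect to $L_j$ is
$$-\frac{f(q_j)}{2\ln(1/f(q_j))}=-N\nu_j\,\frac{\ln(1/T)}{\ln(1/T)+\ln(1/\nu_j)}=-N(\nu_j+o(1)).$$
A bounded change of $L_j$ multiplies this derivative by $1+o(1)$. Since $d\Psi/dT=-1/N$ and $N/T\to0$, any single play gives
$$\frac{T-T'}N=\sum_{j\ge2}\nu_j(L_j'-L_j)+o(1)=\Psi'-\Psi+o(1).\tag{7}$$
From $f(q_j)\le T$ we get $Q\le ke^{1-\Psi}=o(N)$. The remaining term $f(q_1)$ of $S$ changes by $O(Q)$, so it is negligible.

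Let $\lambda^j$ be the posterior mean given $b=j$. By (4) and (7), the expected reduction of $S$ for arm $i$ is $N(G_i+o(1))$, where
$$G_i=\sum_{j\ge2}\nu_jD(p_i,\lambda_i^j).$$
Let $x$ be optimal in (3). We have $\lambda_j^j\ge\lambda_1^j$. Clipping these two numbers to $[p_j,p_1]$ and replacing them by a common intermediate value can only decrease their divergences. Hence $\sum_ix_iD(p_i,\lambda_i^j)\ge x_1C_j(x_j/x_1)\ge\Gamma^*$ for each $j$, and
$$\max_iG_i\ge\sum_ix_iG_i\ge\Gamma^* .$$
The chosen arm thus has $G_i\ge\Gamma^*-o(1)$. By (7) and $\bar\pi\to p$, the true conditional mean of $\Psi'-\Psi$ is at least $\Gamma^*-o(1)$. The strong law for martingales with bounded increments gives $\liminf\Psi/n\ge\Gamma^*$. The bound $Q\le ke^{1-\Psi}$ then yields $\underline\Gamma\ge\Gamma^*$, and (3) completes the proof. ∎

## Conclusion

We determined how far the optimality of Info-id extends. It fails as soon as there is a third arm, and the worst-case loss is asymptotically the number of arms. Every fixed admissible function of the Shannon entropy loses at least the same order. Greedy reduction of the stretched entropy loses nothing. Its gain averages the divergences from the alternatives, whereas Info-id takes the divergence from their average.

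These results concern the limit $n\to\infty$ for a fixed bandit, and we do not estimate how long that regime takes to set in. The examples with a large loss have an almost perfect best arm and nearly equal rivals. The untransformed entropy, $F(h)=h$, lies outside (6).

Reference [5] showed that the success of Infomax depends on which quantity one seeks information about. For a fixed quantity, the way uncertainty is measured can also change the rate of learning by an unbounded factor.

## Appendix A: Basic estimates

We work on the almost sure event that the running mean of each arm converges to its success probability. The *drift* of a process is the conditional mean of its next increment under the true $p$. If both possible increments are eventually bounded by a constant, the process equals the sum of its drifts up to $o(n)$. This is the martingale strong law, applied after discarding the steps at which the bound fails.

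### Conditioned posteriors

The posterior density is proportional to $e^{-V}$, where $V(\pi)=\sum_in_iD(\hat\pi_i,\pi_i)$. Let $A\subset[0,1]^K$ be closed and convex with nonempty interior. Let $\pi^A$ minimize $V$ on $A$, and put $U=V-V(\pi^A)$. Contracting $A$ towards $\pi^A$ and using convexity gives
$$\int_Ae^{-U}\ge t^K\int_Ae^{-tU},\qquad0<t\le1 .$$
By Jensen's inequality, $(1-t)\,\mathbb E[U\mid A]\le K\ln(1/t)$. Letting $t\to1$ gives $\mathbb E[U\mid A]\le K$, a standard property of log-concave densities [18]. Since $\partial_i^2V\ge n_i$, we have $U\ge\frac12\sum_in_i(\pi_i-\pi_i^A)^2$ on $A$. Therefore
$$\mathbb E[(\pi_i-\pi_i^A)^2\mid A]\le2K/n_i.\tag{A1}$$

Next take $t=1/n$ and use $e^{-U/n}\ge\prod_i\pi_i(1-\pi_i)$. This places $\int_Ae^{-U}$ between a constant times $n^{-K}$ and $1$. The same holds for the whole cube, so
$$-\ln\Pr(A)=V(\pi^A)+O(\ln n).\tag{A2}$$
As $V(\frac12,\dots,\frac12)\le n\ln2$, every $-\ln q_j$ is $O(n)$. Hence $n^{-1}\ln H$ is bounded.

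**Lemma 1.**

*(i) If some arm is played finitely often, $H$ stays away from zero. This does not happen for a strategy greedy for $S$, or for $F(H)$ with $F$ admissible.*

*(ii) If every arm is played infinitely often, then $Q\to0$ and*
$$H=(1+o(1))\,Q\ln(1/Q),\qquad-\ln e_j=n_1C_j(\rho_j)+o(n).\tag{A3}$$
*Given $\pi_j\ge\pi_1$, coordinates $1$ and $j$ of $\pi$ concentrate at $m_j$, and each other coordinate $l$ concentrates at $p_l$. The increments of $\ln q_j$, $\ln e_j$ and $\ln Q$ are eventually bounded by a constant.*

Since $\max_je_j\le Q\le\sum_je_j$, equation (2) follows from (A3).

*Proof.* (i) Suppose that arm $j$ is played finitely often. The posterior law of $\max_{l\ne j}\pi_l$ converges to a law on $(0,1)$ with some distribution function $P$, while $\pi_j$ keeps a fixed positive density. Hence
$$q_j\to\mathbb E P(\pi_j)\in(0,1),\qquad\operatorname{Cov}(\pi_j,\mathbf 1_{b=j})\to\operatorname{Cov}(\pi_j,P(\pi_j))>0 .$$
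The first limit keeps $H$ away from zero.

By (4), the two possible values of $q_j'$ after a play of arm $j$ have distinct limits, both in $(0,1)$. The functions $S$ and $F(H)$ are continuous and strictly concave on $\{0<q_j<1\}$. By compactness, the gain of arm $j$ stays above a positive constant.

For an arm $i$ played infinitely often, all covariances $\operatorname{Cov}(\pi_i,\mathbf 1_{b=l})$ tend to zero. Thus $q'-q\to0$ and its gain tends to zero. This contradicts greediness.

(ii) The posterior concentrates at $p$, so $Q\to0$. The first part of (A3) follows from $0\le H-Q\ln(1/Q)\le Q(1+\ln k)$.

For $A=\{\pi_j\ge\pi_1\}$, the minimizer $\pi^A$ eventually replaces $\hat\pi_1$ and $\hat\pi_j$ by their pooled mean and leaves the other sample means unchanged. Then (A1) gives the concentration and (A2) gives the second part of (A3).

For $A=\{b=j\}$, clipping all coordinates to $[\min\hat\pi_i,\max\hat\pi_i]$ preserves $A$ and decreases $V$. By (A1), the conditional means are therefore within $o(1)$ of $[p_K,p_1]$. The same holds for their mixture $\{b\ne1\}$, and (4) bounds the increments. ∎

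### The functions $C_j$

Put $v(t)=t(1-t)$. From $D(p,m)=\int_p^m(t-p)\,dt/v(t)$ we obtain
$$C_j(\rho)=\Delta_j^2\int_0^1\frac{\min\{s,\rho(1-s)\}}{v(p_1-s\Delta_j)}\,ds.\tag{A4}$$
Let $v_j=v((p_1+p_j)/2)$ and $\chi_j=\Delta_j^2/(2v_j)$. By concavity, the denominator lies between $2s(1-s)v_j$ and $2v_j$. Integrating gives
$$C_j(\rho)\ge\frac{\chi_j\rho}{2(1+\rho)}\quad(\rho>0),\qquad C_j(\rho)\le\chi_j\rho\Big(2+\ln\frac1\rho\Big)\quad(\rho\le1).\tag{A5}$$

If $\rho\le1$ and $\alpha_j:=(1-p_1)/\Delta_j\le1$, then, with an absolute constant in the remainder,
$$C_j(\rho)=\Delta_j\rho\Big[\ln\frac1{\alpha_j+\rho}+O(1)\Big].\tag{A6}$$
To see this, write $1/v(t)=1/t+1/(1-t)$ with $t=p_1-s\Delta_j$. Since $t\ge\Delta_j(1-s)$, the first term contributes at most $\Delta_j\rho$ to (A4). Since $1-t=\Delta_j(\alpha_j+s)$, the second contributes at most $\Delta_j\rho$ on $s<u:=\rho/(1+\rho)$. The rest is $\Delta_j\rho\int_u^1(1-s)(\alpha_j+s)^{-1}ds$, which gives (A6).

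## Appendix B: The gains of functions of the entropy

For $\kappa>0$, define
$$D_\kappa(p,\lambda)=p\,\phi_\kappa\Big(\frac\lambda p\Big)+(1-p)\,\phi_\kappa\Big(\frac{1-\lambda}{1-p}\Big),\qquad\phi_\kappa(r)=\int_1^r(1-t^{-\kappa})\,dt .$$
This is a strictly convex, nonnegative function of $\lambda$ that vanishes at $\lambda=p$, and $D_1=D$. In this appendix and the next, the normalized gain of arm $i$ is
$$G_i=\frac{F(H)-\langle F(H')\rangle_i}{HF'(H)} .$$

**Lemma 2.** *Let the strategy be greedy for $F(H)$, with $F$ admissible. Then $Q=(1+o(1))\sum_je_j$ and, with $\lambda_i$ as in (5),*
$$D_{\kappa_-}(p_i,\lambda_i)-o(1)\le G_i\le D_{\kappa_+}(p_i,\lambda_i)+o(1).\tag{B1}$$
*Moreover, there is a constant $c>0$, locally uniform in $p$, such that eventually:*

- *$n_i\ge cn$ for every arm;*
- *the drift of $\ln Q$ is at most $-c$;*
- *an arm $j\ge2$ is played only if $\omega_j\ge c$.*

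*Proof.* Let $\mu$ be the posterior mean given $b\ne1$, and let $r=Q'/Q$. Then $\langle r\rangle_i=1$, and $H'/H=r+o(1)$ by Lemma 1. By (6), the ratio $F'(Ht)/F'(H)$ lies between $t^{-\kappa_-}$ and $t^{-\kappa_+}$. Consequently
$$G_i=\Big\langle\int_1^r\Big(1-\frac{F'(Ht)}{F'(H)}\Big)dt\Big\rangle_i+o(1).$$
With (4), this proves (B1) with $\mu_i$ in place of $\lambda_i$.

Conditioning on $b\ne1$ reweights the law of $\pi_1$ by a nonincreasing function, and that of each other $\pi_j$ by a nondecreasing function. So the conditional means of $(\pi_1-p_1)_+$ and $(p_j-\pi_j)_+$ tend to zero. On $\{b\ne1\}$ we also have $(p_1-\pi_1)_++\sum_{j\ge2}(\pi_j-p_j)_+\ge\Delta_2$. Therefore
$$(p_1-\mu_1)+\sum_{j\ge2}(\mu_j-p_j)\ge\Delta_2-o(1).$$
Some arm thus has a gain bounded away from zero, and so does the chosen arm $i$. By the upper bound on the gain, $|\mu_i-p_i|$ is bounded away from zero for that arm. The drift of $\ln Q$, which equals $-D(p_i,\mu_i)+o(1)$, is then below a negative constant.

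It follows that $-\ln Q$ grows linearly. Since
$$-\ln Q\le-\ln e_j\le\min\{n_1D(p_1,p_j),\,n_jD(p_j,p_1)\}+o(n),$$
all counts grow linearly. In particular, $m_j$ stays away from $p_j$ and from $p_1$.

If $l\ne j$ and $p_l\le p_j$, Lemma 1 now gives $\Pr(\pi_l\ge\pi_1\mid\pi_j\ge\pi_1)\to0$. Hence $\sum_{j\ge2}\mathbf 1_{\pi_j\ge\pi_1}$ differs from $\mathbf 1_{b\ne1}$ by $o(Q)$ in $L^1$. This proves $Q=(1+o(1))\sum_je_j$ and $\mu=\lambda+o(1)$. The last claim follows from $|\lambda_j-p_j|\le\omega_j$.

All constants depend only on $K$, on $\kappa_\pm$, and on positive lower bounds for $p_K$, $1-p_1$ and $\Delta_2$. ∎

## Appendix C: Bandits on which the strategy stalls

Consider a bandit $p^\circ=(p_1^\circ,p_2^\circ,\dots,p_2^\circ)$. Write $C(\rho)$ and $m(\rho)$ for its functions in (1).

**Lemma 3.** *Let $F$ be admissible. Suppose that $p_1^\circ/(kp_2^\circ)<\tau<1$, that $\rho_*>0$, and that $m_*=m(\rho_*)$ satisfies*
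$$D_{\kappa_-}(p_1^\circ,m_*)>D_{\kappa_+}\big(p_2^\circ,\;p_2^\circ+\tau(m_*-p_2^\circ)\big).\tag{C1}$$
*Then for each $\zeta>0$ and all $p$ sufficiently close to $p^\circ$, any strategy greedy for $F(H)$ has*
$$\overline\Gamma\le\max_{0\le\rho\le\rho_*}\frac{C(\rho)}{1+k\rho}+\zeta .$$

*Proof.* In this proof, $o(1)$ denotes a quantity whose upper limit in absolute value, as $n\to\infty$, has a deterministic bound that vanishes as $p\to p^\circ$. We use $o(n)$ in the same sense. Put $\rho=\rho_2$. By Lemma 2, all $\rho_j$ eventually lie in a fixed compact subset of $(0,\infty)$.

*Step 1: the inferior arms are played equally often.* When arm $j\ge2$ is played, $\omega_j\ge c$. By (A3), $C(\rho_j)\le C(\rho_l)+o(1)$ for every $l\ge2$, so $n_j\le n_l+o(n)$. This inequality persists between plays of $j$. Therefore
$$\rho_j=\rho+o(1),\qquad m_j=m(\rho)+o(1),\qquad W:=\ln\frac1{\min_j\omega_j}=o(n).$$
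By (4) and Lemma 1, a play of arm $1$ changes each $\ln(e_j/e_l)$ by $o(1)$. A play of arm $j\ge2$ changes only $e_j$. Up to $o(1)$, a win raises $\ln e_j$ by $\ell_+$ and a loss lowers it by $\ell_-$, where
$$\ell_+=\ln\frac{m(\rho)}{p_2^\circ},\qquad\ell_-=\ln\frac{1-p_2^\circ}{1-m(\rho)} .$$
Both lie between fixed positive constants, and $\ell_+\le\ln(p_1^\circ/p_2^\circ)<\ln(k\tau)$.

*Step 2: small shares are not played.* Inequality (C1) remains true at some $\rho_0<\rho_*$. As $\rho$ increases, its left side increases and its right side decreases. By (B1), at late times with $\rho\ge\rho_0$, an inferior arm is played only if $\omega_j>\tau$.

Let $B$ be an eventual bound on the increments of all $\ln e_j$. Call a step *marked* if an inferior arm is played, $\rho\ge\rho_*$, and $\min_j\omega_j\ge\tau e^{-B}$.

*Step 3: there are $o(n)$ marked steps.* Fix an integer $M$. At a late marked step, freeze $\ell_\pm$ and assign the levels
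$$y_j=\ln\big(e_j/\min_le_l\big)\in[0,\,B+\ln(1/\tau)].$$
During the next $M$ steps, add $\ell_+$ to $y_j$ after each win of arm $j$ and subtract $\ell_-$ after each loss. Whatever the outcomes, $\rho\ge\rho_0$ and $\ln(e_j/e_l)=y_j-y_l+o(1)$ throughout this window.

Say that a play of arm $j\ge2$ *complies* if it is a loss when $y_j\ge\ell_-$ and a win otherwise. While all plays comply, all levels remain nonnegative. By Step 2, a played arm has $e_j>k\tau\min_le_l$, hence $y_j>\ell_+$. So an arm whose level is in $[0,\ell_+)$ is not played.

Under compliance, each arm follows an initial part of this sequence:

1. A bounded number of losses brings its level into $[0,\ell_-)$.
2. A bounded number of wins brings it into $[\ell_-,\ell_-+\ell_+)$.
3. One loss brings it into $[0,\ell_+)$, after which it is not played.

Thus at most $N_0$ inferior plays occur in the window, up to and including the first that fails to comply. The constant $N_0$ does not depend on $M$.

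Start a *trial* at each late marked step that does not belong to an earlier trial. Here "late" means that the present counts and sample means guarantee the above estimates for $M$ further steps. This is determined by the past, and it holds eventually if $p$ is close enough to $p^\circ$. The trial fails at the first noncompliant play and succeeds if it completes $M$ steps.

Each inferior play complies with probability bounded below. Each trial therefore succeeds with conditional probability at least some $\beta>0$, independent of $M$. At most $n/M$ trials succeed by time $n$. By the martingale strong law, there are at most $n/(\beta M)+o(n)$ trials, and hence at most $N_0n/(\beta M)+o(n)$ marked steps. Since $M$ can be taken arbitrarily large as $p\to p^\circ$, the claim follows.

*Step 4: the ratio $\rho$ cannot exceed $\rho_*$.* Let $[t,n)$ be the longest interval ending at $n$ on which $\rho\ge\rho_*$. It may be empty. On this interval:

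- a play of arm $1$ changes $W$ by $o(1)$;
- a marked step changes $W$ by at most $2B$;
- an unmarked play of $j\ge2$ has $e_j'>\tau e^{-B}\sum_le_l>\min_le_l$, so it leaves $\min_le_l$ unchanged, and $W$ has drift at most $-c/2$ by Lemma 2.

If $X$ counts the steps of the last kind, the strong law and Step 3 give $0\le W(n)\le W(t)-cX/2+o(n)$, uniformly in $t\le n$. Step 1 then gives $X=o(n)$.

So arm $2$ is played only $o(n)$ times in $[t,n)$. By the choice of $t$, we have $n_2\le\rho_*n_1+o(n)$, that is, $\rho\le\rho_*+o(1)$. Finally, (2) and Step 1 give $-n^{-1}\ln H=C(\rho)/(1+k\rho)+o(1)$. ∎

### Proof of Theorem 1

The rate $\Gamma^*$ is continuous in $p$, and $\Gamma^*(p^\circ)\ge C(\rho)/(1+k\rho)$ for every $\rho$. It therefore suffices to choose $p^\circ$, $\tau$ and $\rho_*$ in Lemma 3. Write $\Delta=p_1^\circ-p_2^\circ$.

(i) Choose $1/k<\tau<\rho_*<1/\sqrt k$, take $p_2^\circ=1/2$, and let $\Delta\to0$. The ratio of the two sides of (C1) tends to $\rho_*^2/\tau^2>1$, so Lemma 3 applies for small $\Delta$. By (A4), uniformly in $\rho$,
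$$\frac{C(\rho)}{1+k\rho}=(2+o(1))\,\Delta^2\,\frac{\rho}{(1+\rho)(1+k\rho)} .$$
The last fraction increases strictly up to $\rho=1/\sqrt k$. Its maximum over $\rho\le\rho_*$ is therefore strictly smaller than its overall maximum.

(ii) Fix a small $\varepsilon$ and take $k$ large in terms of $\varepsilon$ and $F$. Set
$$p_2^\circ=1-\varepsilon,\qquad\tau=\frac1{k(1-\varepsilon)},\qquad E=D_{\kappa_+}(p_2^\circ,p_2^\circ+\tau\varepsilon),\qquad\rho_*=\frac{(1+\varepsilon)E}\varepsilon .$$
Since $\phi_\kappa(r)\sim\kappa(r-1)^2/2$ near $r=1$, we have $\rho_*=(1+O(\varepsilon))\kappa_+/(2k^2)$.

The right side of (C1) is at most $E$. As $p_1^\circ\to1$, the fact that $\phi_\kappa(r)/r\to1$ at infinity gives
$$\liminf D_{\kappa_-}(p_1^\circ,m_*)\ge\lim(1-m_*)=\frac{\varepsilon\rho_*}{1+\rho_*}>E .$$
Choose $p_1^\circ<1$ so that (C1) holds and $(1-p_1^\circ)/\Delta\le1/k$. Applying (A6) at $\rho_*$ and at $1/(\varepsilon k)$ yields
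$$\max_{\rho\le\rho_*}\frac{C(\rho)}{1+k\rho}\le C(\rho_*)\le(1+O(\varepsilon))\frac{\kappa_+\Delta\ln k}{k^2},\qquad\Gamma^*(p^\circ)\ge(1-O(\varepsilon))\frac{\Delta\ln k}k .$$
Rescaling $\varepsilon$ proves the stated bound. At $p^\circ$, rotation has rate $C(1)/K$, which is at least $\Delta/(8K)$ by (A5). Its rate is continuous in $p$, which gives the last assertion. ∎

## Appendix D: The guarantee for Info-id

Take any sequence of times at which Info-id plays a given arm $i$. By Lemma 2, it has a subsequence along which all $\omega_j$ converge and all $\rho_j$ converge in $(0,\infty)$. We study such a limit, keeping the same symbols.

Put $J=\{j:\omega_j>0\}$ and $\gamma=\min_jC_j(\rho_j)$. By (A3), $C_j(\rho_j)=\gamma$ for every $j\in J$. By (B1), $g_i$ is the largest of the gains (5). If $i\ge2$, then $i\in J$.

Write $u_j=\rho_j/(1+\rho_j)$ and $\delta_j=p_1-m_j=u_j\Delta_j$. For $j\in J$,
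$$\gamma=\Theta(p_j,m_j),\qquad\Theta(p,m)=D(p_1,m)+(p_1-m)\frac{D(p,m)}{m-p}.\tag{D1}$$
The function $\Theta$ is strictly decreasing in $m$, because $C_j$ is strictly increasing. It is nonincreasing in $p$, because $D(\cdot,m)$ is convex and vanishes at $m$. Hence, within $J$, **$\delta_j$ is a nonincreasing function of $\Delta_j$**.

### When an inferior arm is played

*Claim: if $i=j\ge2$, then $\rho_j<16$.*

Suppose first that $m_j\le p_1/15$. Then $\gamma\ge D(p_1,m_j)\ge p_1(\ln15-1)$. Any $l\in J$ with $m_l\ge p_1/2$ would give
$$\gamma\le\Theta(0,m_l)\le p_1\ln2+\frac{p_1-m_l}{1-m_l}\le p_1(1+\ln2)<p_1(\ln15-1).$$
So $m_l<p_1/2$ for all $l\in J$, and $g_1\ge D(p_1,p_1/2)\ge p_1/8$. But $g_j\le D(0,m_j)\le p_1/14$, a contradiction. Thus $m_j>p_1/15$.

Bounding $v$ in the integral formula for $D$ gives
$$\frac{\omega_j^2\delta_j^2}{2p_1(1-m_j)}\le g_1\le g_j\le\frac{\omega_j^2(m_j-p_j)^2}{2p_j(1-m_j)} .$$
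Since $\delta_j=\rho_j(m_j-p_j)$, it follows that $\rho_j^2\le p_1/p_j$. If $\rho_j\ge16$, then $p_j=m_j-\delta_j/\rho_j>p_1/240$, so $\rho_j^2<240$. This contradiction proves the claim.

### When the best arm is played

*Claim: if $i=1$, then $\Gamma^*/\gamma\le2K+1$. Moreover, $\Gamma^*/\gamma\le(1+o(1))K$ as $K\to\infty$, uniformly over bandits and limits.*

Let $R=\sum_{j\in J}\rho_j$ and let $x$ be optimal in (3). Since $x_1\le1$, we have $C_j(x_j)\ge\Gamma^*$. If $\Gamma^*>\gamma$, concavity gives $x_j\ge\rho_j\Gamma^*/\gamma$ for $j\in J$. Summing over $J$,
$$\Gamma^*/\gamma\le\max\{1,1/R\}.\tag{D2}$$
We may therefore assume $R<1$. All sums below run over $J$. Set
$$a=1-p_1,\qquad d=\sum\omega_j\delta_j,\qquad\sigma^2=\frac{d^2}{a+d},\qquad\sigma_j^2=\frac{\Delta_j^2}{a+\Delta_j}.$$
Let $j_0$ have the smallest gap in $J$. Then $d\le\delta_{j_0}\le R\Delta_j$ for every $j\in J$. The integral formula for $D$ gives
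$$g_1\le\frac{\sigma^2}{p_1(1-R)},\qquad g_j\ge\frac{(1-R)^2\omega_j^2\sigma_j^2}{2p_1}.$$
Thus $g_j\le g_1$ implies $\omega_j\sigma_j\le\xi\sigma$, where $\xi^2=2/(1-R)^3$. Define
$$\vartheta=\max_{j\in J}\frac{d\,(a+\Delta_j)}{(a+d)\,\Delta_j}\le\min\Big\{1,\;R+\frac da\Big\}.$$
Then
$$\sigma^2\le\vartheta\sum\omega_ju_j\sigma_j^2\le\vartheta\xi\sigma\sum u_j\sigma_j,\qquad1=\sum\omega_j\le\xi\sigma\sum\frac1{\sigma_j}.$$
Both $u_j\sigma_j=\delta_j/\sqrt{a+\Delta_j}$ and $1/\sigma_j$ are nonincreasing in $\Delta_j$. Chebyshev's sum inequality bounds the product of their sums by $k\sum u_j\le kR$. Hence
$$(1-R)^3\le2k\vartheta R.\tag{D3}$$
Using $\vartheta\le1$ and $(1-R)^3\ge1-3R$ gives $R\ge1/(2K+1)$. With (D2), this proves the first assertion.

For the second, fix $\varepsilon\in(0,1)$ and suppose that $\Gamma^*\ge(1+\varepsilon)k\gamma$ with $k$ large. In the rest of this subsection, $o(1)$ refers to $k\to\infty$ and is uniform. By (D2), $R<1/k$. Then (D3) gives
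$$R\ge\frac{1-o(1)}{2k},\qquad\vartheta\ge\frac12-o(1).$$
The bound on $\vartheta$ implies $a\le3d$. Thus $\alpha_j\le3/k$ on $J$, and (A6) applies.

At $j_0$, (A6) gives $\gamma\ge\delta_{j_0}\ge a/3$. Consequently, for every $j\in J$,
$$\alpha_j\le3\gamma/\Delta_j=O(\rho_j\ln(1/\rho_j)).$$
Inserting this back into (A6) yields $\gamma=(1+o(1))\Delta_j\rho_j\ln(1/\rho_j)$. Now apply (A6) to $C_j(x_j)\ge\Gamma^*$. For an absolute constant $A_0\ge3$,
$$x_j\Big(\ln\frac1{x_j}+A_0\Big)\ge(1+\varepsilon-o(1))\,k\rho_j\ln\frac1{\rho_j}.\tag{D4}$$

Consider an arm of $J$ with $\rho_j\ge1/(k^2\ln k)$. For it, $\ln k\ge(\frac12-o(1))\ln(1/\rho_j)$. The left side of (D4) is increasing for $x_j\le3$. At $x_j=(2+\varepsilon)k\rho_j$, it is at most $(1+\varepsilon/2+o(1))k\rho_j\ln(1/\rho_j)$. So (D4) forces $x_j>(2+\varepsilon)k\rho_j$.

The other arms contribute at most $1/(k\ln k)$ to $R$. Therefore
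$$1\ge\sum x_j\ge(2+\varepsilon)k\Big(R-\frac1{k\ln k}\Big)\ge1+\frac\varepsilon2-o(1),$$
which is impossible for large $k$. This proves the claim.

### Proof of Theorem 2

Let $\Lambda_K'$ be the smaller of the two bounds on $\Gamma^*/\gamma$ just obtained. Along the plays of arm $1$, we have $\limsup n_1/z\le\Lambda_K'/\Gamma^*$. Along the plays of arm $j\ge2$, every limit of $n_j/z$ equals $\rho_j/C_j(\rho_j)$ with $\rho_j<16$. By (A5), it is at most $34/\chi_j$.

Between plays of an arm, its count is constant while $z$ is nondecreasing. Since $z\to\infty$, these bounds hold along all times. Summing them gives
$$\limsup\frac nz\le\frac{\Lambda_K'}{\Gamma^*}+34\sum_{j\ge2}\frac1{\chi_j}.$$
Finally, $\Gamma^*\le C_j(x_j)$ and (A5) imply
$$\Gamma^*\sum_{j\ge2}\frac1{\chi_j}\le\sum_{j\ge2}x_j\Big(2+\ln\frac1{x_j}\Big)\le2+\ln K .$$
By (2), the theorem holds with $\Lambda_K=\Lambda_K'+34(2+\ln K)$. ∎
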